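\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\wi}{w_{\mathrm{int}}}
\newcommand{\wb}{w_{\mathrm{bd}}}

\title{Understanding Exhaustive Pattern Learning by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exhaustive pattern learning (EPL) estimates a grammar by counting all the
overlapping patterns in a corpus. \citet{Shen11} showed that EPL
probabilities agree asymptotically, up to an explicit factor, with those of
an ensemble of grammars, one for each segmentation of the corpus. In this
article, we prove that theorem in a few lines, using only the symmetry of
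the segmentation variables and linearity of expectation. The new proof needs
neither of the two assumptions of the original. It also gives an error bound
for finite data, and it settles the case of a pattern at an end of the
corpus, where the original statement needs a correction.
\end{abstract}

\section{Introduction}

Many statistical models in natural language processing are built from units
larger than a word, although the training data does not say where these
units begin and end. A common response is to count every candidate unit,
whether or not it overlaps with others. Data oriented parsing \citep{Bod92}
does this with tree fragments, and phrase-based translation
\citep{KOM03,ON04} does it with phrase pairs. The approach is known as
exhaustive pattern learning (EPL).

Such counts are hard to interpret statistically. \citet{Joh02} proved that
the estimator of data oriented parsing is biased and inconsistent, and yet
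\citet{DGZ06} found that heuristic phrase counts translate better than a
generative model. \citet{Shen11} offered an explanation. Cut the corpus at
random, fit a grammar to the pieces, and average over the cuts. His theorem
of approximation says that, on a long corpus, this average is the EPL
probability times a factor that depends only on the length of the input.

The difficulty is that the average is the expectation of a ratio, the count
of a pattern over the number of pieces, and these two are dependent. Shen's
proof, the only one we know of, removes all appearances of the pattern from
the corpus and segments the remainder in two auxiliary ways. One leads to an
upper bound, through the formula for an inverse binomial moment
\citep[cf.][]{CS72}. The other leads to a lower bound, through Jensen's
inequality. The construction assumes that the appearances do not touch each
other, and the two bounds meet under the further assumption that the
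appearances are rare.

In this article, we will compute the expectation directly. An appearance is
cut out by two cuts, and all pairs of positions outside it are equally
likely to be cut. When there are $S$ cuts, averaging over these pairs puts
$S(S-1)$ above the denominator $S+1$. The quotient is within $2$ of $S$, so
the only distributional fact we need is the mean of $S$.

The model and the limit are due to \citet{Shen11}. The averaging step is a
two-variable form of the textbook argument that
$\E[X_1/(X_1+\dots+X_N)]=1/N$ for positive i.i.d.\ variables
\citep[see, e.g.,][]{GS01}. Summing over individual appearances is also
standard. \citet{WLD15} did so for the same random segmentation, allowing
for overlaps and for the ends of the text, and \citet{BBS99} weighted a tree
fragment by the share of derivations that use it. Those two works concern
expected counts, where there is no random denominator.

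Section~\ref{sec:form} sets up EPL. Section~\ref{sec:just} defines the
ensemble and contains the whole proof of the theorem, followed by a
corollary. Section~\ref{sec:dis} discusses the assumptions and the ends of
the corpus, and Section~\ref{sec:conc} concludes.

\section{Formalizing the Problem} \label{sec:form}

We recall the task and the two kinds of grammar studied by \citet{Shen11},
mostly in his notation.

\subsection{Monotonic Translation}

The training data $D$ consists of a source string $x_1\dots x_n$ and a
target string $y_1\dots y_n$, where $y_i$ translates $x_i$. We write
$|D|=n$. An example with $n=4$ is
\begin{center}
\begin{tabular}{cccc}
THE & BLACK & CAT & SLEEPS \\
die & schwarze & Katze & schl\"aft
\end{tabular}
\end{center}

Let $(u,v)$ be a pair of strings with $|u|=|v|=\ell\ge1$ words. An
{\bf appearance} of $(u,v)$ is a block of $\ell$ consecutive positions on
which the source reads $u$ and the target reads $v$. The number of
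appearances, which may overlap, is $\#(u,v)$. We call an appearance a
{\bf boundary} appearance if it contains position $1$ or position $n$, and
an {\bf interior} appearance otherwise. A pair has at most two boundary
appearances.

\subsection{Segmentations and MLE Grammars}

A {\bf segmentation} is a vector $\s=(s_1,\dots,s_{n-1})\in\{0,1\}^{n-1}$ of
{\bf separating variables}, where $s_i=1$ means that both strings are cut
between positions $i$ and $i+1$. The pieces are called {\bf tokens}, and
their number is $|D_\s|=1+\sum_i s_i$. Let $\#_\s(u,v)$ be the number of
appearances of $(u,v)$ that are tokens of $\s$. Maximum likelihood
estimation (MLE) on the segmented data gives the grammar
\[
Pr(u,v\mid G_{D\s})=\frac{\#_\s(u,v)}{|D_\s|}.
\]
In the example, $\s=(1,0,1)$ produces three tokens, and its grammar gives
probability $1/3$ to the pair (BLACK CAT, schwarze Katze).

\subsection{The EPL Grammar}

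Fix an integer $d\ge1$. The EPL grammar $G_{D,d}$ counts all blocks of at
most $d$ positions. For $|u|=|v|\le d\le n$,
\begin{equation} \label{eqn:epl}
Pr(u,v\mid G_{D,d})=\frac{\#(u,v)}{Z_d},\qquad
Z_d=\sum_{i=1}^{d}(n-i+1)=d\Bigl(n-\frac{d-1}{2}\Bigr).
\end{equation}
A {\bf rule} of $G_{D,d}$ is a pair of positive probability, that is, a pair
of length at most $d$ that appears in $D$.

\section{A Short Justification of Exhaustive Pattern Learning}
\label{sec:just}

We first define the ensemble. Then we state and prove the theorem of
approximation, and derive its counterpart for conditional probabilities.

\subsection{The Ensemble Model and Its Prior}

Let $0<q<1$ and $p=1-q$. Under the prior, the separating variables are
independent, and each equals $1$ with probability $p$. The ensemble
probability of a pair is its average probability under the MLE grammars,
\begin{equation} \label{eqn:ens}
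L_q(u,v)=\sum_\s Pr(u,v\mid G_{D\s})\,Pr(\s)
=\E\Bigl[\frac{\#_\s(u,v)}{|D_\s|}\Bigr].
\end{equation}

A hypothesis for an input string $\mathbf{x}$ consists of a division of
$\mathbf{x}$ into tokens $\mathbf{u}=u_1\dots u_k$ and a translation
$\mathbf{v}=v_1\dots v_k$. The two models score it by
\[
L_q(\mathbf{u},\mathbf{v})=\prod_{j=1}^k L_q(u_j,v_j),\qquad
Pr(\mathbf{u},\mathbf{v}\mid G_{D,d})=\prod_{j=1}^k Pr(u_j,v_j\mid G_{D,d}).
\]

\subsection{Theorem of Approximation} \label{sec:thm}

Fix $d$ and a pair $(u,v)$ of length $\ell$. Limits are taken along any
sequence of training sets with $|D|\to\infty$ in which $(u,v)$ is a rule, so
that the ratio below is defined. Let $m=\#(u,v)$, and let $b\le2$ be the
number of boundary appearances.

\begin{theorem} \label{thm:pair}
Let $q=d/(d+1)$. If all appearances of $(u,v)$ are interior, or more
generally if $b/m\to0$, then
\[
\lim_{|D|\to\infty}\frac{L_q(u,v)}{Pr(u,v\mid G_{D,d})}=q^{|u|}.
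\]
\end{theorem}

Multiplying over the $k$ tokens of a fixed hypothesis gives
Theorem~\ref{thm:hyp}.

\begin{theorem} \label{thm:hyp}
Let $q=d/(d+1)$. If every $(u_j,v_j)$ satisfies the condition of
Theorem~\ref{thm:pair}, then
\[
\lim_{|D|\to\infty}
\frac{L_q(\mathbf{u},\mathbf{v})}{Pr(\mathbf{u},\mathbf{v}\mid G_{D,d})}
=q^{|\mathbf{x}|}.
\]
\end{theorem}

These are Theorems 2 and 3 of \citet{Shen11}, with his Assumptions 1 and 2
removed. The condition on $b$ loses nothing. Shen takes $b=0$ tacitly, since
his Lemma 1 gives every appearance a separating variable on both sides.
Moreover, Section~\ref{sec:bd} shows that $b/m\to0$ is necessary, so
Theorem~\ref{thm:pair} covers every case in which its conclusion is true.

We will obtain Theorem~\ref{thm:pair} from one lemma. Define the
{\bf weight} of an appearance $A$ as
\[
\E\Bigl[\frac{\mathbf{1}(A\text{ is a token of }\s)}{|D_\s|}\Bigr].
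\]
By (\ref{eqn:ens}) and linearity of expectation, $L_q(u,v)$ is the sum of
the weights of the $m$ appearances, however they overlap.

\begin{lemma} \label{lem:weight}
Let $N=n-\ell\ge2$. Let $S$ have the binomial distribution $B(N,p)$, and put
$\theta=\E[S/(S+1)]$, so that $0\le\theta\le1$. The weights of an interior
appearance and of a boundary appearance are, respectively,
\[
\wi=q^{\ell-1}\,\frac{pN-2\theta}{N(N-1)}
\qquad\text{and}\qquad
\wb=q^{\ell-1}\,\frac{\theta}{N}.
\]
\end{lemma}

\begin{proof}
Of the $n-1$ separating variables, $\ell-1$ lie inside the appearance. Call
the others $t_1,\dots,t_N$, starting with those adjacent to the appearance,
and let $S=t_1+\dots+t_N$. The inside variables are all $0$ with probability
$q^{\ell-1}$, independently of the $t_i$. The appearance is a token exactly
when this happens and the adjacent variables equal $1$, and then
$|D_\s|=S+1$. Hence an interior appearance has weight
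\begin{align*}
q^{\ell-1}\,\E\Bigl[\frac{t_1t_2}{S+1}\Bigr]
&=\frac{q^{\ell-1}}{N(N-1)}\sum_{i\ne j}\E\Bigl[\frac{t_it_j}{S+1}\Bigr]
&&\{\text{symmetry of the }t_i\}\\
&=\frac{q^{\ell-1}}{N(N-1)}\,\E\Bigl[S-\frac{2S}{S+1}\Bigr]
&&\{\textstyle\sum_{i\ne j}t_it_j=S(S-1)\}\\
&=q^{\ell-1}\,\frac{pN-2\theta}{N(N-1)}.
&&\{\E[S]=pN\}
\end{align*}
A boundary appearance has just one adjacent variable. By the same symmetry,
its weight is $q^{\ell-1}\,\E[t_1/(S+1)]=q^{\ell-1}\theta/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Summing the weights and dividing by (\ref{eqn:epl}), we have
\begin{equation} \label{eqn:ratio}
\frac{L_q(u,v)}{Pr(u,v\mid G_{D,d})}
=\Bigl(1-\frac bm\Bigr)Z_d\,\wi+\frac bm\,Z_d\,\wb .
\end{equation}
Since $Z_d/N\to d$ and $0\le\theta\le1$, the factor $Z_d\,\wb$ is bounded,
and $Z_d\,\wi\to dp\,q^{\ell-1}$. This limit equals $q^{\ell}$, because
$dp=q$. As $b/m\to0$, the theorem follows.
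\end{proof}

Lemma~\ref{lem:weight} can be checked on the example. The pair (BLACK CAT,
schwarze Katze) is a token only for $\s=(1,0,1)$, so its weight is $p^2q/3$.
The lemma gives the same value, with $N=2$ and $\theta=pq+2p^2/3$.

\subsection{Corollary on Conditional Probabilities}

\citet{Shen11} also compared the conditional probabilities of the two models
in the limit. Away from the boundary, they turn out to be equal already on
finite data. Let $m'$ be the number of appearances of $v$ with any source
string, and let $b'$ be the number of boundary appearances among them.

\begin{corollary} \label{cor:cond}
Let $q=d/(d+1)$. If $b/m\to0$ and $b'/m'\to0$, then
\[
\lim_{|D|\to\infty}
Pr(u\mid v,G_{D,d})\Big/\frac{L_q(u,v)}{\sum_{u'}L_q(u',v)}=1.
\]
If $b'=0$, the quotient is exactly $1$. The same statements hold with source
and target exchanged.
\end{corollary}

\begin{proof}
We have $\sum_{u'}L_q(u',v)=(m'-b')\wi+b'\wb$ and
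$\sum_{u'}Pr(u',v\mid G_{D,d})=m'/Z_d$. The ratio of these sums is the right
side of (\ref{eqn:ratio}) with $b'/m'$ in place of $b/m$, so it tends to
$q^\ell$. Dividing by the limit in Theorem~\ref{thm:pair} gives the first
claim. If $b'=0$, then $b=0$, and both conditional probabilities equal
$m/m'$. The definitions are symmetric in source and target.
\end{proof}

\section{Discussion} \label{sec:dis}

We comment on the two ways in which our statement differs from the original.
Nothing in this section is used in the proofs above.

\subsection{On the Two Original Assumptions}

Assumption 1 of \citet{Shen11} forbids overlapping or adjacent appearances,
and Assumption 2 requires $(\ell+1)m/n\to0$. The second is a substantial
restriction, as it excludes every pattern with a positive limiting
frequency. Both come from handling all $m$ appearances at once, which
disturbs the denominator $|D_\s|$ by as much as $(\ell+1)m$.
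Lemma~\ref{lem:weight} looks at a single appearance and leaves the
denominator as it is. The number and the spacing of the other appearances
therefore play no role.

\subsection{On Finite Data and Boundary Appearances} \label{sec:bd}

Because (\ref{eqn:ratio}) is an identity, it also gives a bound that is
uniform over all rules. The proof is in Appendix A.

\begin{proposition} \label{prop:finite}
Let $q=d/(d+1)$, $n\ge d+2$ and $\delta=(d+1)/(n-d-1)$. Every rule $(u,v)$
of $G_{D,d}$ satisfies
\[
\frac{L_q(u,v)}{Pr(u,v\mid G_{D,d})}
=q^{|u|}\Bigl(1+\frac{db}{m}\Bigr)(1+\varepsilon)
\qquad\text{with}\qquad -3\delta\le\varepsilon\le\delta .
\]
\end{proposition}

Thus the ratio tends to $q^{|u|}$ if and only if $b/m\to0$. For instance,
take a pair of single words that appears only at position $1$. Both of
Shen's assumptions hold, but $b=m=1$, and the ratio tends to $(d+1)q$
instead of $q$. The reason is that the left edge of this appearance needs no
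cut. The exception disappears if $m\to\infty$, or if the corpus is enclosed
between start and end markers that are not part of the pattern.

\section{Conclusion} \label{sec:conc}

We proved the approximation theorem for EPL by finding the weight that the
ensemble gives to one appearance of a pattern. Symmetry reduces this weight
to the mean of a binomial variable and a bounded remainder. The corpus
splitting, the inverse moment formula and Jensen's inequality are no longer
needed, and the theorem now applies to frequent and to self-overlapping
patterns.

\section*{Appendix A. Proof of Proposition~\ref{prop:finite}}

We keep the notation of Lemma~\ref{lem:weight} and its proof. The sum
$S'=S-t_1$ is independent of $t_1$, and $S'+2\le2(S+1)$. Therefore
\[
\frac1N\ \ge\ \frac{\theta}{N}
=\E\Bigl[\frac{t_1}{S+1}\Bigr]
=p\,\E\Bigl[\frac1{S'+2}\Bigr]
\ \ge\ \frac p2\,\E\Bigl[\frac1{S+1}\Bigr]
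=\frac p2\,(1-\theta),
\]
so that $1-\theta\le2/(pN)$. Since $p=1/(d+1)$ and $N\ge n-d$, we also have
$2/(pN)\le2\delta$.

By Lemma~\ref{lem:weight} and $q=dp$, we can write $Z_d\,\wi=q^\ell\alpha$
and $Z_d\,\wb=(d+1)q^\ell\beta$, where
\[
\alpha=\frac{Z_d/d}{N-1}\cdot\Bigl(1-\frac{2\theta}{pN}\Bigr),
\qquad
\beta=\frac{Z_d/d}{N}\cdot\theta .
\]
The numbers $Z_d/d$, $N$ and $N-1$ all lie in $[n-d-1,\,n]$, and
$n/(n-d-1)=1+\delta$. So the first factor of each product is positive and
lies in $[1-\delta,\,1+\delta]$. The second factor is nonnegative, because
weights are, and it lies in $[1-2\delta,\,1]$ by the previous paragraph.
Hence $\alpha,\beta\in[1-3\delta,\,1+\delta]$. Equation (\ref{eqn:ratio})
now reads
\[
\frac{L_q(u,v)}{Pr(u,v\mid G_{D,d})}
=q^\ell\Bigl(\Bigl(1-\frac bm\Bigr)\alpha+\frac{(d+1)b}{m}\,\beta\Bigr).
\]
The coefficients of $\alpha$ and $\beta$ are nonnegative and sum to
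$1+db/m$, which proves the claim. \qed

\end{document}
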